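# Nearest neighbor active learning under a mean smoothness assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndjia Njike and Siebert showed that an active nearest neighbor learner reaches excess risk $\tilde O(n^{-\alpha(\beta+1)/(2\alpha+d-\alpha\beta)})$ with $n$ labels. They assume a margin condition, a doubling marginal distribution, and a regression function that is uniformly smooth with respect to this marginal. We determine how far the uniform bound can be relaxed to a moment bound. Their rate holds, with no logarithmic factor and on every separable metric space, as soon as smoothness holds in $r$-th mean for some $r>r^*=d(\beta+1)/(2\alpha+d-\alpha\beta)$. It also survives arbitrary instance-dependent label flips with probability bounded away from $1/2$. The threshold is sharp: for $r<r^*$ no active learner attains this rate. We find the minimax exponent for every $r\ge1$ and, above the threshold, the optimal size of the unlabeled pool. The results cover Gaussian marginals with Lipschitz regression functions for which the uniform assumption fails.

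## 1 Introduction

An active learner receives $w$ unlabeled points and may request $n$ of their labels. In nonparametric binary classification, it gains over a passive learner by spending its requests where the regression function $\eta$ is close to $1/2$. This gain was first quantified under Hölder conditions, for marginal densities bounded from below (Castro and Nowak, 2008; Minsker, 2012; Locatelli et al., 2017).

To dispense with the lower bound on the density, Ndjia Njike and Siebert (2020) used the smoothness assumption of Chaudhuri and Dasgupta (2014), in which distances are replaced by probabilities of balls. Their algorithm KALLS keeps the rate of the Hölder setting. The assumption must however hold at every point with the same constant. It therefore forces $\eta$ to be nearly flat wherever data are rare, and it fails for logistic regression with Gaussian covariates in dimension two.

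The exponent of KALLS is minimax, so the room for improvement lies in the hypotheses, the logarithmic factors and the size of the pool. We improve all three. Our main result replaces uniform smoothness by smoothness in $r$-th mean, and identifies the exact order $r$ at which the rate is lost.

Section 2 gives the definitions and Section 3 reviews known rates. Section 4 describes the algorithm. Section 5 states the results and outlines the proof, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Active learning setting

Let $(\mathcal X,\rho)$ be a separable metric space, with open balls $B(x,s)$. Let $P$ be a distribution on $\mathcal X\times\{0,1\}$, with marginal $P_X$ and regression function $\eta(x)=P(Y=1\mid X=x)$. The pairs $(X_i,Y_i)$, $i\le w$, are i.i.d. with law $P$. The learner sees the pool $\mathcal K=(X_1,\dots,X_w)$, sequentially requests at most $n\le w$ of the labels, and returns a classifier $\hat f_{n,w}$.

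With $R(f)=P(f(X)\ne Y)$ and $f^*=\mathbf 1_{\eta\ge1/2}$, the excess risk is

$$\mathcal E(f)=R(f)-R(f^*)=\int_{\{f\ne f^*\}}|2\eta-1|\,dP_X .$$

### 2.2 Nearest neighbors and local oscillation

Let $X^{(1)}_{x,N}$ be the nearest neighbor of $x$ among $N$ independent points with law $P_X$. Ties are always broken in favor of the smallest index. The *local oscillation* of a measurable function $g$ is

$$\omega_N(x)=\mathbb E\,\big|g(x)-g(X^{(1)}_{x,N})\big| .$$

### 2.3 Noise and smoothness assumptions

Throughout, $0<\alpha\le1$, $d\ge1$, $\beta\ge0$ and $\alpha\beta<d$. When $\mathcal X\subset\mathbb R^d$, the number $d$ is the dimension. In general only the ratio $\alpha/d$ matters.

We keep the numbering of Ndjia Njike and Siebert (2020), where (H1) stands for Hölder continuity together with the strong density assumption. Their other assumptions are the following.

**Definition 1 (Margin noise).** For all $t>0$,
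$$P_X(|\eta-\tfrac12|\le t)\le Ct^\beta. \tag{H2}$$

**Definition 2 (Uniform smoothness).** For all $x,z$ in the support of $P_X$,
$$|\eta(x)-\eta(z)|\le L\,P_X\big(B(x,\rho(x,z))\big)^{\alpha/d}. \tag{H3}$$

**Definition 3 (Doubling).** For all $x\in\mathcal X$ and $s>0$,
$$P_X(B(x,s))\le C_{db}\,P_X(B(x,s/2)). \tag{H4}$$

We drop (H4) and replace (H3) by the next condition.

**Definition 4 (Mean smoothness).** Let $r\ge1$, $K>0$ and $\Lambda\ge1$. We say that $P$ satisfies (H5) if $\eta-\frac12=\lambda g$ for measurable functions $\lambda:\mathcal X\to[1/\Lambda,1]$ and $g:\mathcal X\to[-\frac12,\frac12]$, where the local oscillation of $g$ obeys

$$P_X\big(|g|\le t,\ \omega_N>s\big)\le K\,t^\beta\Big(\frac{N^{-\alpha/d}}{s}\Big)^{r}\qquad\text{for all } N\ge1,\ 0<s\le t. \tag{H5}$$

The basic case is $\Lambda=1$, that is, $g=\eta-\frac12$. Then (H5) asks that $N^{\alpha/d}\omega_N$ have a weak moment of order $r$ on each strip around the decision boundary, whereas (H3) makes it bounded.

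**Theorem 1.** *Assume (H2), let $g=\eta-\frac12$ and let $r\ge1$. Each of the following statements implies the next, with constants depending only on the parameters.*

*(a) Assumption (H3) holds.*

*(b) Assumption (H3) holds with $L$ replaced by a function $L(x)$ such that $\mathbb E[L(X)^r\mathbf 1_{|g(X)|\le t}]\le K_0t^\beta$ for all $t>0$.*

*(c) For all $N\ge1$ and $t>0$, with $X$ independent of the $N$ sample points,*
$$\mathbb E\Big[\big|\eta(X)-\eta(X^{(1)}_{X,N})\big|^r\,\mathbf 1_{|g(X)|\le t}\Big]\le Kt^\beta N^{-r\alpha/d}. \tag{1}$$

*(d) Assumption (H5) holds with $\Lambda=1$.*

No regularity is required of the factor $\lambda$. Flipping the label of each $x$ with an arbitrary probability $p(x)\le p_0<\frac12$ multiplies $\eta-\frac12$ by $1-2p(x)$. It therefore preserves (H2) and (H5) with the same exponents, although the new regression function may be nowhere continuous.

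**Example 1 (Gaussian covariates).** Let $P_X=\mathcal N(0,I_d)$ with $d\ge2$. Let $\eta$ be 1-Lipschitz, with
$$|\eta(x)-\tfrac12|\ge c_0\min\big(1,|x_1-\psi(x_2,\dots,x_d)|\big)$$
for some $c_0>0$ and some measurable $\psi$. Then (H2) and (H5) hold with $\alpha=\beta=1$, for every $r\in[1,d)$. In contrast, (H4) fails. For the logistic function $\eta(x)=1/(1+e^{-x_1})$, assumption (H3) also fails, whatever $\alpha$ and $L$.

## 3 Convergence rates in nonparametric active learning

### 3.1 Previous work

Under (H1) and (H2), the passive minimax rate is $n^{-\alpha(\beta+1)/(2\alpha+d)}$ (Audibert and Tsybakov, 2007). Up to logarithms, the active one is $n^{-\gamma^*}$ (Minsker, 2012; Locatelli et al., 2017), where

$$\gamma^*=\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}.$$

Kpotufe et al. (2022) showed that this gain disappears if the set $\{\eta=\frac12\}$ is left out of (H2).

Several ingredients of (H5) have counterparts in passive learning. Ashlagi et al. (2021) and Hanneke et al. (2023) replace the Hölder constant by a strong or weak average. Gadat et al. (2016) and Zhao and Lai (2021) allow marginals with tails. Cannings et al. (2020) study nearest neighbors under instance-dependent label noise.

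### 3.2 Link with $k$-NN classifiers

Chaudhuri and Dasgupta (2014) obtained the passive rate for $k$-NN with smoothness measured by $P_X$. Hanneke (2017) obtained the active rate for a nearest neighbor method under (H1) and (H2).

The closest work is Ndjia Njike and Siebert (2020). In $\mathbb R^d$, under (H2), (H3) and (H4), and given $\alpha,\beta,L,C$, KALLS has excess risk $\tilde O(n^{-\gamma^*})$. Here $\tilde O$ hides powers of $\log n$. Its pool must be as large as a passive sample of the same accuracy, and also of order at least $n^{d/(2\alpha)}$, up to logarithms.

Ndjia Njike and Siebert (2021) state the same rate under (H2) and (H3) for an algorithm that adapts to $\alpha$ and $\beta$, with $L$, $C$ and $P_X$ treated as known. Their 2022 paper deals with several classes. Rittler and Chaudhuri (2023) analyze a two-stage $k$-NN learner under (H3). Dasgupta and Freund (2023) give assumption-free bounds for a different task, that of labeling the pool points whose margin exceeds a given value.

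### 3.3 Contributions of the current work

Put
$$r^*=\frac{d(\beta+1)}{2\alpha+d-\alpha\beta}.$$

- **The same rate under a weaker hypothesis.** Under (H2) and (H5) with $r>r^*$, we obtain the rate $n^{-\gamma^*}$ on any separable metric space, with no doubling condition and no logarithmic factor. When $\beta\le1$ we have $r^*<2$, so mean-square smoothness is enough.
- **A sharp threshold.** For $r<r^*$ the rate $n^{-\gamma^*}$ is unattainable, even for a known doubling marginal on the real line. We compute the minimax exponent for every $r\ge1$.
- **The optimal pool.** For $r>r^*$ our upper and lower bounds match up to constants, jointly in $n$ and $w$.
- **Adaptivity.** For $r\ge r^*$, a version that knows no parameter of the problem attains these bounds up to logarithms.

## 4 NALMS algorithm

### 4.1 Setting

KALLS certifies a label at one point and extends it to a ball. Under (H5) this step is no longer safe, since any given point may be irregular. Our algorithm NALMS (Nearest neighbor Active Learning under Mean Smoothness) tolerates mistakes and keeps them from spreading.

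As in Minsker (2012) and Locatelli et al. (2017), it works by levels and stops sampling where the label is settled. Level $j$ treats the points with $|g|$ of order $2^{-j}$. It averages 1-NN votes over disjoint blocks of the pool, in the manner of the passive split rule of Ryu and Kim (2022).

### 4.2 Algorithm

The tuning parameters are positive integers $m,\nu_1,\dots,\nu_J$ with $\sum_j1/\nu_j\le1$. Set

$$t_j=2^{-j},\qquad n_j=\frac n{\nu_j},\qquad k_j=\Big(\frac{m\nu_j}{t_j}\Big)^2,\qquad N_j^{\max}=\Big\lfloor\frac{w}{3\nu_jk_j}\Big\rfloor,\qquad \ell=6+\lceil\log_2m\rceil .$$

For each level $j$, reserve in advance three parts of the pool with $k_jN_j^{\max}$ points each. We call them the *calibration points*, the *centers* and the *probes*. All these parts are disjoint.

> **Algorithm 1 (NALMS).** Initially no point of $\mathcal X$ is classified. For $j=1,\dots,J$:
>
> 1. Let $U_j$ be the set of points not classified at any level $i\le j-\ell$.
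> 2. Let $N_j=$ `BlockSize`$(U_j)$. If $N_j=0$, stop.
> 3. Let $S_j$ be the average of $k_j$ functions `Vote`$(U_j,N_j)$, computed on disjoint blocks.
> 4. Classify as $\mathbf 1_{S_j(x)>0}$ every unclassified $x$ with $|S_j(x)|>t_j/(8m)$.
>
> Stop at once if an $(n+1)$-th label is about to be requested. The output $\hat f_{n,w}$ gives class $0$ to the points left unclassified.

The sets $U_j$ and the classifier are evaluated at any point by nearest neighbor searches in the stored blocks.

### 4.3 `BlockSize` subroutine

This subroutine returns the largest $N\in\{0,\dots,N_j^{\max}\}$ such that at most $n_j/8$ of the first $k_jN$ calibration points lie in $U_j$. The resolution is thus the finest that the budget allows, and no smoothness constant is needed.

### 4.4 `Vote` subroutine

`Vote`$(U,N)$ takes a block of $N$ unused centers and $N$ unused probes. It requests the label of a center if that center lies in $U$, or if it is the nearest center of a probe lying in $U$. The returned function equals $Y-\frac12$ at $x$ if the center nearest to $x$ was requested and has label $Y$. Otherwise it equals $0$.

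In a general metric space, a single center that was wrongly removed from $U$ can be the nearest neighbor of a large part of $U$. The probes recover such centers. Rittler and Chaudhuri (2023) and Dasgupta and Freund (2023) also query neighbors of uncertain points, by taking unions of balls. Here each probe costs at most one label, however irregular it is.

### 4.5 `Clean` subroutine

This subroutine is used only in Theorem 4(b), between steps 3 and 4. It requests no label. Let $J'=\lceil(\beta+2)\log_2n\rceil$ and $S^0=S$. For $h=0,\dots,J'-1$, `Clean`$(S,M)$ takes $2J^2+1$ blocks of $2^hM$ unused pool points. It defines $S^{h+1}(x)$ as the median, over the blocks, of the value of $S^h$ at the nearest neighbor of $x$ in the block. It returns $S^{J'}$.

## 5 Theoretical guarantees

Let $\mathcal P_r$ be the set of distributions that satisfy (H2) and (H5) with given parameters. The letter $c$ denotes positive constants that depend only on $\alpha/d,\beta,r,C,K,\Lambda$, and not on the space $\mathcal X$. Their values may change from line to line.

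### 5.1 Main results

**Theorem 2 (Excess risk).** *Let $r>r^*$. Run NALMS with*
$$m=\lceil\Lambda\rceil,\qquad J=\Big\lfloor\log_2\min\Big(n^{\frac{\alpha}{2\alpha+d-\alpha\beta}},\,w^{\frac\alpha{2\alpha+d}}\Big)\Big\rfloor,\qquad \nu_j=2(J-j+1)^2 .$$
*Then for all $1\le n\le w$,*
$$\sup_{P\in\mathcal P_r}\mathbb E\,\mathcal E(\hat f_{n,w})\le c\Big(n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}+w^{-\frac{\alpha(\beta+1)}{2\alpha+d}}\Big).$$

**Theorem 3 (Label complexity).** *Let $r>r^*$ and $\epsilon,\delta\in(0,\frac12)$. Suppose that*
$$n\ge c\,\epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}\log\frac1\delta\qquad\text{and}\qquad w\ge c\,\epsilon^{-\frac{2\alpha+d}{\alpha(\beta+1)}}\log\frac1\delta .$$
*Share the pool and the budget equally among $\lceil32\log(1/\delta)\rceil$ runs of NALMS, tuned as in Theorem 2. For every $P\in\mathcal P_r$, their majority vote has excess risk at most $\epsilon$ with probability at least $1-\delta$.*

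To describe all values of $r$, define

$$\gamma(r)=\begin{cases}\gamma^* & \text{if } r\ge r^*,\\[2pt] r\alpha/d & \text{if } r<r^* \text{ and } r\le d/\alpha,\\[4pt] 1+\dfrac{(\beta-1)(r\alpha-d)}{r(2\alpha+d-\alpha\beta)-2d} & \text{if } d/\alpha<r<r^*.\end{cases}$$

We have $\gamma(r)<\gamma^*$ whenever $r<r^*$ (see Section A.1). The third case occurs only if $2\alpha\beta>\alpha+d$.

**Theorem 4 (Upper bounds for every $r$).** *Let $r\ge1$, and take $m=\nu_1=\dots=\nu_J=J=\lceil\log_2n\rceil$.*

*(a) With this tuning, which depends on $n$ alone,*
$$\sup_{P\in\mathcal P_r}\mathbb E\,\mathcal E(\hat f_{n,w})\le\tilde O\Big(n^{-\min(\gamma^*,\,r\alpha/d)}+w^{-\frac{\alpha(\beta+1)}{2\alpha+d}}\Big).$$

*(b) Let $d/\alpha<r<r^*$ and $w\ge n^{2\beta+4}$. If `Clean` is applied as specified in Section A.6, which uses the parameters of $\mathcal P_r$, the supremum is at most $\tilde O(n^{-\gamma(r)})$.*

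**Theorem 5 (Lower bound).** *There is a compact set $\mathcal X\subset[0,1]$ with a doubling probability $P_X$ for which the following holds. Let $r\ge1$, and let $C$ and $K$ be large enough in terms of $\alpha/d,\beta,r$. For all large $n$, all $w\ge n$ and every active learner, some $P$ with this marginal satisfies (H2) and (1), hence belongs to $\mathcal P_r$, and has*
$$\mathbb E\,\mathcal E(\hat f_{n,w})\ge c\Big(n^{-\gamma(r)}+w^{-\frac{\alpha(\beta+1)}{2\alpha+d}}\Big).$$

Three remarks are in order.

1. By Theorem 1, every distribution covered by the main theorem of Ndjia Njike and Siebert (2020) satisfies (H5) for all $r$. Theorems 2 and 3 therefore recover their rate, without (H4), the logarithms in $n$ or $1/\epsilon$, or the second condition on the pool.
2. With a large enough pool, the minimax exponent over $\mathcal P_r$ is $\gamma(r)$. In particular, **the rate $\tilde O(n^{-\gamma^*})$ is attainable if and only if $r\ge r^*$**. The same is true if (H5) is replaced by the plain moment condition (1).
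3. In Example 1 we have $r^*=2d/(d+1)<d$. The excess risk is thus $O(n^{-2/(d+1)})$ as soon as $w\ge n^{(d+2)/(d+1)}$.

### 5.2 Proof sketch of Theorem 2

Let $E_j$ be the set of points with $|g|\le t_j$ at which $S_j$ is inaccurate. The proof has three steps.

1. **Errors do not spread.** A point falls in $E_j$ if it is irregular, if its votes are atypical, or if its neighbors were not requested. Thanks to the probes, the third cause affects a mass at most $5\sum_{i\le j-\ell}P_X(E_i)$. An error at level $j$ costs only $t_j$, so the delay $\ell$ turns this recursion into a contraction.

2. **Labeling the instance space.** Outside the sets $E_i$, a point with $|g|>t_j/2$ is correctly classified by level $j$. Hence $P_X(U_j)$ is of order at most $t_j^\beta$, and the budget allows $N_j$ of order $nt_j^{2-\beta}/\nu_j^3$.

3. **Summing over levels.** For a large pool, (H5) bounds the loss from irregular points at level $j$ by $n^{-r\alpha/d}\,t_j^{(\beta+1)(1-r/r^*)}$, up to powers of $\nu_j$. When $r>r^*$ these terms grow geometrically with $j$. The last one dominates, and it is of order $n^{-\gamma^*}$.

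## 6 Conclusion and future work

The minimax rate of nonparametric active learning does not require uniform smoothness, doubling, or continuity of $\eta$. A moment of order $r>r^*$ on the local oscillation is sufficient, and no order below $r^*$ is.

Some questions remain. Our bounds for $r\le r^*$ and our adaptive bound contain logarithmic factors, and we have not determined which of them are necessary. For $d/\alpha<r<r^*$ our procedure is not adaptive, and we have not optimized its pool size.

## A Detailed proofs

Section A.1 fixes the notation and Section A.2 compares the assumptions. Sections A.3 and A.4 analyze the algorithm for a general tuning. Sections A.5 and A.6 deduce the upper bounds, and Section A.7 proves the lower bound.

### A.1 Notations

Write
$$\mu=P_X,\qquad \theta=\alpha/d\le1,\qquad q=r\theta,\qquad \sigma=2+1/\theta-\beta>2 .$$
Then $\gamma^*=(1+\beta)/\sigma$, the exponent of $w$ in Theorem 2 is $(1+\beta)/(\sigma+\beta)$, and $r>r^*$ means $q>\gamma^*$.

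The third case in the definition of $\gamma(r)$ is $1<q<\gamma^*$. It forces $\beta>1$, and there
$$\gamma(r)=1+(\beta-1)\frac{q-1}{q\sigma-2}.$$
Since $\sigma>2$, this is strictly increasing in $q$, and it equals $\gamma^*$ at $q=\gamma^*$. So $\gamma(r)<\gamma^*$ for all $r<r^*$.

Since $|\eta-\frac12|\le|g|$, assumption (H2) gives $\mu(|g|\le t)\le Ct^\beta$, with $C\ge1$. Also $f^*=\mathbf 1_{g\ge0}$ and $\mathcal E(f)\le2\int_{\{f\ne f^*\}}|g|\,d\mu$.

We use two standard inequalities.

- *Chernoff.* A binomial variable $Z$ satisfies $\mathbb P(Z>2b)\le e^{-b/3}$ if $\mathbb EZ\le b$, and $\mathbb P(Z\le b/2)\le e^{-b/8}$ if $\mathbb EZ\ge b$.
- *Hoeffding.* An average of $k$ i.i.d. variables with values in an interval of length one deviates from its mean by at least $s$, in a given direction, with probability at most $e^{-2ks^2}$.

### A.2 Comparison of the assumptions

**Proof of Theorem 1.** Statement (a) gives (b) with $K_0=CL^r$.

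Assume (b). Fix $x$ in the support and let $\zeta=\mu(B(x,\rho(x,X^{(1)}_{x,N})))$. For $p\in(0,1)$, let $s_p\ge0$ be the smallest radius for which the closed ball around $x$ has mass at least $p$. The open ball of that radius has mass at most $p$. So $\zeta>p$ forces all $N$ points to miss the closed ball, and $\mathbb P(\zeta>p)\le e^{-Np}$. Integrating gives $\mathbb E\zeta^q\le\Gamma(1+q)N^{-q}$, hence
$$\mathbb E|\eta(x)-\eta(X^{(1)}_{x,N})|^r\le\Gamma(1+q)L(x)^rN^{-q}.$$
The support has full measure by separability, and integration over $\{|g|\le t\}$ gives (c).

Finally, (c) and Jensen's inequality give $\int_{\{|g|\le t\}}\omega_N^r\,d\mu\le Kt^\beta N^{-q}$. Markov's inequality then gives (d). ∎

**Proof of Example 1.** Here the constants depend on $d$, $r$ and $c_0$. Let $\varphi$ be the Gaussian density and $g=\eta-\frac12$. From $\varphi(x+y)+\varphi(x-y)\ge2\varphi(x)e^{-|y|^2/2}$ we get $\mu(B(x,s))\ge c\,s^d\varphi(x)$ for $s\le1$. Since $|g(x)-g(z)|\le\min(1,|x-z|)$,
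$$\omega_N(x)\le\int_0^1e^{-cN\varphi(x)s^d}\,ds\le c\,(N\varphi(x))^{-1/d}.$$
Thus $\int_{\{|g|\le t\}}\omega_N^r\,d\mu\le cN^{-r/d}\int_{\{|g|\le t\}}\varphi^{1-r/d}\,dx$.

For $t<c_0$, the set $\{|g|\le t\}$ meets each line parallel to the first axis in length at most $2t/c_0$. By Fubini's theorem, $\int_{\{|g|\le t\}}\varphi^b\,dx=O(t)$ for each fixed $b>0$. For $t\ge c_0$ this bound is trivial. Taking $b=1$ gives (H2). Taking $b=1-r/d$ and using Markov's inequality gives (H5).

As $|x|\to\infty$ we have $\mu(B(x,2|x|))\to1$ and $\mu(B(x,|x|/2))\to0$, so (H4) fails. For the logistic function, take $x=(0,y,0,\dots,0)$ and $z=(1,y,0,\dots,0)$ with $y\to\infty$. The left side of (H3) is a positive constant and the right side tends to $0$. ∎

### A.3 Label requests

In Sections A.3 and A.4, $P\in\mathcal P_r$ and $m\ge\Lambda$. We analyze the algorithm without its stop at the $(n+1)$-th request, and account for that stop in Lemma 5.

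Let $\mathcal F_j$ be the $\sigma$-field generated by the data of levels $1,\dots,j-1$ and the calibration points of level $j$. Both $U_j$ and $N_j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the $k_j$ blocks of level $j$ are i.i.d. With $c_1=1/(32\cdot64^\beta C)$, put

$$u_j=2C(64mt_j)^\beta,\qquad H_j=\frac{c_1}{m^{2+\beta}\nu_j^3}\min\big(nt_j^\sigma,\ wt_j^{\sigma+\beta}\big),\qquad \underline N_j=\big\lfloor H_jt_j^{-1/\theta}\big\rfloor .$$

**Lemma 1.** *Condition on levels $1,\dots,j-1$.*

*(a) If $\mu(U_j)\le u_j$, then $N_j<\underline N_j$ with probability at most $e^{-n_j/48}$.*

*(b) Level $j$ requests more than $n_j$ labels with probability at most $2e^{-n_j/48}$.*

*Proof.* (a) We have $H_jt_j^{-1/\theta}=c_1\min(nt_j^{-\beta},w)/(m^\beta\nu_jk_j)$. Hence $\underline N_j\le N_j^{\max}$ and $k_j\underline N_ju_j\le n_j/16$. If $N_j<\underline N_j$, then more than $n_j/8$ of the first $k_j\underline N_j$ calibration points lie in $U_j$. Chernoff's bound gives the claim.

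(b) We may assume $\mu(U_j)>0$. Let $N'$ be the least integer with $k_jN'\mu(U_j)>n_j/4$. Chernoff's bound gives $\mathbb P(N_j\ge N')\le e^{-n_j/32}$. The number of requests is at most the number of centers and probes used that lie in $U_j$. If $N_j<N'$, this count is, given $\mathcal F_j$, binomial with mean at most $n_j/2$. It then exceeds $n_j$ with probability at most $e^{-n_j/6}$. ∎

The next lemma takes the place of the doubling assumption. It rests on the elementary bound for the expected missing mass (see Berend and Kontorovich, 2012).

**Lemma 2.** *Let $U,W\subset\mathcal X$ be measurable. In `Vote`$(U,N)$, let $Z_x$ be the center nearest to $x$, and let $\chi_x\in\{0,1\}$ indicate that its label is requested. Then*
$$\int_U\mathbb P(Z_x\in W,\ \chi_x=0)\,d\mu(x)\le\mu(W\setminus U).$$

*Proof.* Condition on the centers $Z_1,\dots,Z_N$. Let $p_i$ be the mass of the points of $U$ whose nearest center has index $i$. That center is not requested exactly when $Z_i\notin U$ and all $N$ probes miss this set of mass $p_i$. The integral therefore equals
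$$\mathbb E\sum_{i=1}^N\mathbf 1_{Z_i\in W\setminus U}\;p_i(1-p_i)^N .$$
The claim follows from $p(1-p)^N\le1/N$. ∎

### A.4 Labeling the instance space

For real $y$ and $a$, let
$$D(y,a)=\min_{1/(2m)\le b\le1}|y-ba| .$$
This function is 1-Lipschitz in each argument, and each set $\{y:D(y,a)\le s\}$ is an interval.

Let $\tilde S_j$ be the average computed in step 3, and let $S_j$ be the function used in step 4. They coincide unless `Clean` is applied. Define

$$\tilde E_j=\Big\{|g|\le2t_j,\ D(\tilde S_j,g)>\frac{t_j}{32m}\Big\},\qquad E_j=\Big\{|g|\le t_j,\ D(S_j,g)>\frac{t_j}{16m}\Big\}.$$

At a level without cleaning, $E_j\subset\tilde E_j$.

**Lemma 3.** *Suppose that levels $1,\dots,j$ are carried out. If $|g(x)|>t_{j+1}$ and $x\notin E_1\cup\dots\cup E_j$, then $x$ is classified as $f^*(x)$ at one of these levels.*

*Proof.* Choose $h\le j$ with $t_h/2<|g(x)|\le t_h$. As $x\notin E_h$,
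$$|S_h(x)|\ge\frac{|g(x)|}{2m}-\frac{t_h}{16m}>\frac{t_h}{8m}.$$
So $x$ is classified at some level $i\le h$. We have $|g(x)|\le t_i$ and $x\notin E_i$, hence $|S_i(x)|>t_i/(8m)>D(S_i(x),g(x))$. Therefore $S_i(x)$ has the sign of $g(x)$. ∎

**Lemma 4.** *Suppose that level $j$ is carried out. There is a random variable $\xi_j\ge0$ with $\mathbb E[\xi_j\mid\mathcal F_j]\le2C(2t_j)^\beta e^{-\nu_j^2/2048}$ such that*

$$\mu(\tilde E_j)\le2^\beta K(64m)^r\,t_j^{\beta-r}N_j^{-q}+\xi_j+5\sum_{i\le j-\ell}\mu(E_i). \tag{2}$$

*Proof.* We work conditionally on $\mathcal F_j$. Write $t=t_j$, $N=N_j$, $s=t/(64m)$, $W=\{|g|\le4t\}$ and $\bar S(x)=\mathbb E\tilde S_j(x)$.

The requests in a block do not depend on the labels of that block, so $\bar S(x)=\mathbb E[\lambda(Z_x)g(Z_x)\chi_x]$. Hence
$$\big|\bar S(x)-g(x)\,\mathbb E[\lambda(Z_x)\chi_x]\big|\le\omega_N(x).$$
If $\mathbb E\chi_x\ge\frac12$, then $\mathbb E[\lambda(Z_x)\chi_x]\in[1/(2m),1]$, and so $D(\bar S(x),g(x))\le\omega_N(x)$.

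Consequently every $x\in\tilde E_j$ lies in one of the following four subsets of $\{|g|\le2t\}$.

1. The points with $\omega_N(x)>s$. By (H5), their mass is at most the first term of (2).
2. The points with $|\tilde S_j(x)-\bar S(x)|>s$. Let $\xi_j$ be their mass. Since $2k_js^2=\nu_j^2/2048$, Hoeffding's inequality and Fubini's theorem give the stated bound on its mean.
3. The points outside $U_j$. Their mass is at most $\mu(W\setminus U_j)$.
4. The points of $U_j$ with $\omega_N(x)\le s$ and $\mathbb E\chi_x<\frac12$. For these, Markov's inequality gives $\mathbb P(Z_x\notin W)\le s/(2t)\le\frac14$, so $\mathbb P(Z_x\in W,\chi_x=0)>\frac14$. By Lemma 2, their mass is at most $4\mu(W\setminus U_j)$.

It remains to bound $\mu(W\setminus U_j)$. A point $z\in W\setminus U_j$ was classified at a level $i\le j-\ell$. Then $|S_i(z)|>t_i/(8m)$, while $|g(z)|\le4t_j\le t_i/(16m)$ because $2^\ell\ge64m$. Thus $D(S_i(z),g(z))>t_i/(16m)$ and $z\in E_i$. ∎

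Let $J_0\in\{0,\dots,J\}$ be the largest index such that $H_j\ge1$ for all $j\le J_0$. For these $j$ we have $\underline N_j\ge\max(1,H_jt_j^{-1/\theta}/2)$.

For $j\le J_0$, let $G_j\in\mathcal F_j$ be the event that $N_i\ge\underline N_i$ for all $i\le j$, with $G_0$ the sure event. These events decrease, and on $G_j$ the first $j$ levels are carried out. Put $a_j=\mathbb E[\mathbf 1_{G_j}\mu(E_j)]$. At a level without cleaning, Lemma 4 yields

$$a_j\le e_j+5\sum_{i\le j-\ell}a_i \tag{3}$$

with

$$e_j=c\,t_j^\beta\big(m^rH_j^{-q}+e^{-\nu_j^2/2048}\big). \tag{4}$$

**Lemma 5.** *With or without cleaning, if (3) holds for all $j\le J_0$ with some numbers $e_j$, then*

$$\mathbb E\,\mathcal E(\hat f_{n,w})\le2Ct_{J_0+1}^{1+\beta}+8\sum_{j\le J_0}t_je_j+(2C+2)\sum_{j\le J}e^{-n_j/48}. \tag{5}$$

*Proof.* Let $\Sigma=\sum_{j\le J_0}t_ja_j$. Multiply (3) by $t_j$ and sum. Since $\sum_{j\ge i+\ell}t_j=2^{1-\ell}t_i\le t_i/32$, we get $\Sigma\le\sum_jt_je_j+\frac5{32}\Sigma$. Hence $\Sigma\le2\sum_jt_je_j$.

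Let $T$ be the largest $j\le J_0$ for which $G_j$ occurs. Later levels never change a class already assigned. By Lemma 3, and because $|g|\le t_j$ on $E_j$,
$$\mathcal E(\hat f_{n,w})\le2Ct_{T+1}^{1+\beta}+2\sum_{j\le T}t_j\mu(E_j).$$
The second term has mean $2\Sigma$.

On $G_{j-1}$, Lemma 3 gives
$$U_j\subset\{|g|\le2^{\ell-1}t_j\}\cup\bigcup_{i\le j-\ell}E_i .$$
For $j\le\ell$ this inclusion is trivial, as the first set is all of $\mathcal X$. Since $2^{\ell-1}\le64m$, it follows that $\mu(U_j)\le u_j/2+\sum_{i<j}\mu(E_i)$. Moreover $u_j/2\ge Ct_j^\beta$. Markov's inequality and Lemma 1(a) now give, for $1\le j\le J_0$,
$$\mathbb P(T=j-1)\le\frac{1}{Ct_j^\beta}\sum_{i<j}a_i+e^{-n_j/48}.$$
Using $\sum_{j>i}t_j=t_i$, we obtain
$$\mathbb E\big[2Ct_{T+1}^{1+\beta}\big]\le2Ct_{J_0+1}^{1+\beta}+2\Sigma+2C\sum_je^{-n_j/48}.$$

Finally, $\sum_jn_j\le n$. By Lemma 1(b), the stop at the $(n+1)$-th request occurs with probability at most $2\sum_je^{-n_j/48}$, and the excess risk never exceeds one. Adding these contributions gives (5). ∎

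### A.5 Excess risk and label complexity

**Proof of Theorem 2.** Let $t_*=\max(n^{-1/\sigma},w^{-1/(\sigma+\beta)})$, so that $t_*\le t_J<2t_*$. We must bound the risk by $ct_*^{1+\beta}$. This is trivial if $J=0$, so let $J\ge1$.

For $j=J-h$ we have
$$\min(nt_j^\sigma,wt_j^{\sigma+\beta})\ge(t_j/t_*)^\sigma\ge2^{\sigma h},$$
and hence $H_j\ge c\,2^{\sigma h}(h+1)^{-6}$. This exceeds one once $h$ is larger than a constant. So $J-J_0\le c$, and the first term of (5) is at most $ct_*^{1+\beta}$.

By (4), the second term is at most
$$c\,t_J^{1+\beta}\sum_{h\ge0}2^{(1+\beta)h}\Big((h+1)^{6q}\,2^{-q\sigma h}+e^{-(h+1)^4/512}\Big).$$
The series converges because $q\sigma>1+\beta$.

The third term is at most $cJe^{-n/(96J^2)}$. Since $J\le\log_2n$, this is at most $cn^{-\gamma^*}$. ∎

**Proof of Theorem 3.** Let $b=\lceil32\log(1/\delta)\rceil$. The $b$ runs are independent. By Theorem 2, for a suitable $c$ each has expected excess risk at most $\epsilon/32$.

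Call a run good if its excess risk is at most $\epsilon/4$. By Markov's inequality, this has probability at least $7/8$. By Hoeffding's inequality, at most $b/4$ runs fail to be good, except with probability $e^{-b/32}\le\delta$. In that case, wherever the majority vote differs from $f^*$, at least $b/4$ good runs also differ from $f^*$. The excess risk of the vote is then at most $(4/b)\cdot b\cdot\epsilon/4=\epsilon$. ∎

**Proof of Theorem 4(a).** We may assume that $n$ is large, so that $m=J\ge\Lambda$. Put
$$\tilde n=\frac{c_1n}{J^{5+\beta}},\qquad\tilde w=\frac{c_1w}{J^{5+\beta}},\qquad\tilde t=\max\big(\tilde n^{-1/\sigma},\tilde w^{-1/(\sigma+\beta)}\big).$$
Then $H_j=\min(\tilde nt_j^\sigma,\tilde wt_j^{\sigma+\beta})$, and $H_j\ge1$ exactly when $t_j\ge\tilde t$. Since $t_J\le1/n<\tilde t$, we have $t_{J_0+1}<\tilde t$.

The functions $t^{1+\beta}(\tilde nt^\sigma)^{-q}$ and $t^{1+\beta}(\tilde wt^{\sigma+\beta})^{-q}$ are monotone in $t$. On $[\tilde t,1]$ they are therefore bounded by $\max(\tilde t^{1+\beta},\tilde n^{-q})$, where we used $\tilde w\ge\tilde n$.

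The quantities $e^{-J^2/2048}$ and $e^{-n/(48J)}$ decay faster than any power of $n$. So (4) and (5) bound the risk by $cJ^{r+1}(\tilde t^{1+\beta}+\tilde n^{-q})$, as claimed. ∎

### A.6 Cleaning with unlabeled data

When $q>1$, the points that are irregular at a fine resolution $M$ have total mass smaller than $1/M$. They can then be outvoted, one scale after another. The argument is a probabilistic analogue of the chaining proof of Morrey's inequality.

**Lemma 6.** *Let $q>1$. There is a constant $c_2>0$ with the following property. Suppose that $m^rt_j^{\beta-r}M^{1-q}\le c_2$ and $\mu(\tilde E_j)\le1/(8M)$, and let $S_j=$ `Clean`$(\tilde S_j,M)$. Then $\mu(E_j)\le n^{-\beta-2}$, except with conditional probability at most $2^{J'+5}Me^{-J^2/4}$.*

*Proof.* Write $t=t_j$ and
$$M_h=2^hM,\qquad s_h=\frac{t}{64m(h+1)^2},\qquad b_h=\sum_{i<h}s_i\le\frac t{32m}.$$
Let
$$W_h=\Big\{|g|\le2t-b_h,\ D(S^h,g)>\frac t{32m}+b_h\Big\}.$$
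Then $W_0=\tilde E_j$ and $E_j\subset W_{J'}$.

Condition on $S^h$ and suppose that $\mu(W_h)\le1/(8M_h)$. Take $x$ with $|g(x)|\le2t-b_{h+1}$ and $\omega_{M_h}(x)\le s_h/8$. By a union bound and Markov's inequality, with probability at least $3/4$ a block misses $W_h$ and its point $z$ nearest to $x$ satisfies $|g(z)-g(x)|\le s_h$. In that case $|g(z)|\le2t-b_h$ and $z\notin W_h$, so
$$D(S^h(z),g(x))\le\frac t{32m}+b_{h+1}.$$
If this holds for more than half of the blocks, it holds for the median. Hoeffding's inequality thus gives $\mathbb P(x\in W_{h+1})\le e^{-J^2/4}$.

By (H5), the points with $|g|\le2t$ and $\omega_{M_h}>s_h/8$ have mass at most
$$K(2t)^\beta\Big(\frac8{s_h}\Big)^rM_h^{-q}\le\frac{2^\beta\,512^rK\,c_2\,(h+1)^{2r}\,2^{h(1-q)}}{M_h}.$$
Since $q>1$, we can choose $c_2$ so that this is at most $1/(16M_{h+1})$ for every $h$.

By Markov's inequality, $\mu(W_{h+1})\le1/(8M_{h+1})$ except with probability at most $16M_{h+1}e^{-J^2/4}$. Sum over $h<J'$ and use $2^{-J'}\le n^{-\beta-2}$. ∎

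**Proof of Theorem 4(b).** Here $1<q<\gamma^*$, and we take $n$ large. Run NALMS on half of the pool and keep the other half for `Clean`. We use the notation of the proof of part (a), with $w$ replaced by $\lfloor w/2\rfloor$.

Since $w\ge n^{2\beta+4}$, we have $\tilde t=\tilde n^{-1/\sigma}\ge n^{-1/2}$. For $j\le J_0$ it follows that $H_j=\tilde nt_j^\sigma$ and $\underline N_j\le\tilde nt_j^{2-\beta}\le n^{1+\beta/2}$.

For a small constant $c_3$, let
$$t_\circ=\big(J^r\tilde n^{1-q}/c_3\big)^{1/(q\sigma-2)} .$$
Apply `Clean` with $M=\underline N_j$ at the levels $j\le J_0$ for which $t_j\ge t_\circ$. These levels form an initial segment. Together they use at most $J(2J^2+1)2^{J'}n^{1+\beta/2}\le w/2$ points for cleaning.

At a cleaned level,
$$m^rt_j^{\beta-r}M^{1-q}\le2^{q-1}J^r\tilde n^{1-q}t_j^{2-q\sigma}\le2^{q-1}c_3 .$$
Choose $c_3$ so that $2^{q-1}c_3\le c_2$ and $2^\beta64^rK\,2^{q-1}c_3\le1/24$. On $G_j$, the three terms of (2) are then controlled as follows.

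- The first is at most $1/(24M)$.
- The second exceeds $1/(24M)$ with probability at most $cMe^{-J^2/2048}$.
- The third is at most $5Jn^{-\beta-2}\le1/(24M)$, provided $\mu(E_i)\le n^{-\beta-2}$ for all $i<j$.

Consider the event that $G_j$ occurs and $j$ is the first level with $\mu(E_j)>n^{-\beta-2}$. By these bounds and Lemma 6, its probability decays faster than any power of $n$, uniformly over the cleaned levels. A union bound gives $a_j\le2n^{-\beta-2}$ at each cleaned level. So (3) holds there with $e_j=2n^{-\beta-2}$.

At the other levels $j\le J_0$, we have (4) and $t_j<t_\circ$. Since $q\sigma<1+\beta$,
$$t_j^{1+\beta}H_j^{-q}\le\tilde n^{-q}\,t_\circ^{1+\beta-q\sigma}=\tilde O(n^{-\gamma(r)}),$$
where we used
$$q+\frac{(q-1)(1+\beta-q\sigma)}{q\sigma-2}=1+\frac{(\beta-1)(q-1)}{q\sigma-2}.$$
Finally $t_{J_0+1}^{1+\beta}\le\tilde n^{-\gamma^*}$ and $\gamma(r)<\gamma^*<\beta+2$. Lemma 5 completes the proof. ∎

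### A.7 Lower bound

We hide small regions of the opposite class inside a region of margin $t$. A sparse random prior of this kind was used for active lower bounds by Kpotufe et al. (2022). In the construction, the constants $c$ depend only on $\theta,\beta,r$.

**The marginal.** Let $\mathcal X=\{\sum_{i\ge1}3b_i4^{-i}:b_i\in\{0,1\}\}$, and let the digits $b_i$ be independent fair bits under $\mu$. A *cylinder* of depth $i$ is obtained by fixing the first $i$ digits. It has mass $2^{-i}$ and diameter $4^{-i}$, and it lies at distance at least $2\cdot4^{-i}$ from the rest of $\mathcal X$. This has three consequences.

- If a cylinder containing $x$ contains a sample point, it contains the nearest neighbor of $x$.
- If $x$ and $z$ first differ at digit $i$, then $\mu(B(x,\rho(x,z)))\ge2^{-i}$.
- The measure $\mu$ is doubling. For $4^{-i-1}<s\le4^{-i}$, the ball $B(x,s)$ lies in the depth-$i$ cylinder of $x$, while $B(x,s/2)$ contains its depth-$(i+2)$ cylinder. For $s>1$, we have $\mu(B(x,s/2))\ge\frac12$.

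**The regression functions.** Fix $t\in(0,\frac14]$, and let $u=2^{-I}$ satisfy $t^\beta\le u<2t^\beta$. Let $Q_i$ be the cylinder whose first $i$ digits are zero. Define $g_0=t$ on $Q_I$, and $g_0=\min(\frac14,2^{-i/\beta})$ on $Q_i\setminus Q_{i+1}$ for $i<I$. If $\beta=0$, then $I=0$ and $g_0\equiv t$.

We have $t\le g_0\le\frac14$. For $t\le s<\frac14$, the set $\{g_0\le s\}$ is a cylinder of mass at most $\max(u,s^\beta)$. Hence $\mu(g_0\le s)\le\max(2,4^\beta)s^\beta$ for all $s>0$.

If $g_0(x)\ne g_0(z)$, then for some $i<I$ both points lie in $Q_i$ and they differ at digit $i+1$. As $0<g_0\le2^{-i/\beta}$ on $Q_i$ and $\theta\beta<1$,
$$|g_0(x)-g_0(z)|\le2^{-i\theta}\le2\,\mu(B(x,\rho(x,z)))^\theta .$$
By Theorem 1, the function $\frac12+g_0$ satisfies (1), with a constant independent of $t$.

Let $p$ be a power of $\frac12$ and let $\phi\in(0,\frac12]$. Suppose that

$$p\le\phi u,\qquad\phi\le4^\beta128^q\,t^{-r}p^q,\qquad t^2p\,\min(n/u,\,w)\le\frac1{64}. \tag{6}$$

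Call *cells* the $u/p$ cylinders of mass $p$ inside $Q_I$. For a union $A$ of cells, let
$$\eta_A=\tfrac12+g_0-2t\,\mathbf 1_A ,$$
so that $|\eta_A-\frac12|=g_0$. Call $A$ *admissible* if $\mu(A)\le24\phi u$.

**Lemma 7.** *If $A$ is admissible, then $\eta_A$ satisfies (H2) and (1), with constants depending only on $\theta,\beta,r$.*

*Proof.* Assumption (H2) was checked above. Let $X'=X^{(1)}_{X,N}$.

If $X\in A$ and $X'\notin A$, the cell of $X$ contains no sample point. This has probability at most $\mu(A)e^{-Np}$.

If $X\notin A$ and $X'\in A$, the two points lie in sibling cylinders $Q\ni X$ and $Q'\ni X'$, of some common mass $v\in[p,\frac12]$. Then $Q$ contains no sample point, while $A\cap Q'$ contains one. For a given $Q$, this has probability at most $v\,N\mu(A\cap Q')(1-v)^{N-1}$. The sum over all $Q$ of mass $v$ is at most $2\mu(A)Nve^{-Nv}$.

Both $e^{-y}$ and $ye^{-y}$ are at most $cy^{-q}$ for $y>0$. Summing over dyadic $v\ge p$ and using (6),
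$$(2t)^r\,\mathbb P\big(\mathbf 1_A(X)\ne\mathbf 1_A(X')\big)\le c\,t^r\phi u\,(Np)^{-q}\le c\,t^\beta N^{-q}.$$
Together with (1) for $\frac12+g_0$ and the inequality $|a+b|^r\le2^r(|a|^r+|b|^r)$, this proves (1) for $\eta_A$ on every strip $\{g_0\le s\}$ with $s\ge t$. The strips with $s<t$ are empty. ∎

**Lemma 8.** *Under (6), every learner has expected excess risk at least $t\phi u/2$ for some admissible $A$.*

*Proof.* Let $\hat A=\{x\in Q_I:\hat f_{n,w}(x)=0\}$. Under $\eta_A$ we have $\mathcal E(\hat f_{n,w})\ge2t\,\mu(\hat A\triangle A)$. Put $\tilde A=\hat A$ if $\mu(\hat A)\le48\phi u$, and $\tilde A=\emptyset$ otherwise. For admissible $A$, we have $\mu(\tilde A\triangle A)\le\mu(\hat A\triangle A)$. For the other $A$, we have $\mu(\tilde A\triangle A)\le3\mu(A)$.

Draw $A$ by including each cell independently with probability $\phi$. Let $T_i$ be the number of labels requested in cell $i$. The pool has on average $wu$ points in $Q_I$, so $\sum_i\mathbb ET_i\le\min(n,wu)$.

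Consider the joint law of the states of the other cells, the pool, the learner's internal randomness and the requested labels. Call it $\mathbb P_i^+$ when cell $i$ is outside $A$, and $\mathbb P_i^-$ when it is inside. A label from cell $i$ contributes $2t\log\frac{1+2t}{1-2t}\le16t^2$ to the Kullback–Leibler divergence, and the other labels contribute nothing. By the chain rule and $\phi\le\frac12$,
$$\mathrm{KL}(\mathbb P_i^+\|\mathbb P_i^-)\le16t^2\,\mathbb E_i^+T_i\le32t^2\,\mathbb ET_i .$$
By Pinsker's inequality, the total variation distance $V_i$ between the two laws is at most $4t\sqrt{\mathbb ET_i}$. By concavity and (6), the average of $V_i$ over the $u/p$ cells is at most $\frac12$.

Each $x$ in cell $i$ satisfies $\mathbb P(x\in\tilde A\triangle A)\ge\phi(1-V_i)$. Hence $\mathbb E\,\mu(\tilde A\triangle A)\ge\phi u/2$.

Next, $\mathbb E\,\mu(A)^2\le(\phi u)^2+p\phi u\le2(\phi u)^2$. The inadmissible sets therefore contribute at most $3\,\mathbb E\mu(A)^2/(24\phi u)\le\phi u/4$ to $\mathbb E\,\mu(\tilde A\triangle A)$. So some admissible $A$ has $\mathbb E[\mu(\hat A\triangle A)\mid A]\ge\phi u/4$. ∎

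**Proof of Theorem 5.** By Lemmas 7 and 8, it suffices to choose $t,p,\phi$ satisfying (6). We make three choices.

*Any $r$.* Take $t=\frac14\max(n^{-1/\sigma},w^{-1/(\sigma+\beta)})$, $\phi=\frac12$ and $p\in(t^{1/\theta}/128,\ t^{1/\theta}/64]$. Then $p\le t^\beta/64\le\phi u$ and $t^{-r}p^q\ge128^{-q}$. Moreover
$$t^2p\min(n/u,w)\le\tfrac1{64}\min(nt^\sigma,wt^{\sigma+\beta})\le\tfrac1{64}.$$
So (6) holds, and the risk is at least $t^{1+\beta}/4$. This gives the term in $w$ for every $r$, and the term in $n$ for $r\ge r^*$.

In the two remaining choices we take $p\in\big(u/(128nt^2),\ u/(64nt^2)\big]$, which ensures the third condition of (6).

*The case $q\le1$.* Take $t=\frac14$ and $\phi=p^q/u$, which is at most $\frac12$ for large $n$. Then $p\le p^q=\phi u$ and $\phi\le4^\beta p^q$. The risk is at least $p^q/8\ge cn^{-q}$.

*The case $1<q<\gamma^*$.* Take $t=n^{-(q-1)/(q\sigma-2)}$, which is at most $\frac14$ for large $n$, and $\phi=p/u$. Since $(q-1)/(q\sigma-2)<\frac12$, we have $\phi\le1/(64nt^2)\le\frac12$. The choice of $t$ means that $(nt^\sigma)^q=nt^2$. Therefore
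$$t^{-r}p^q\ge128^{-q}(nt^\sigma)^{-q}=\frac{128^{-q}}{nt^2}\ge128^{-q}\phi ,$$
and (6) holds. The risk is at least $tp/2\ge t^{\beta-1}/(256n)=n^{-\gamma(r)}/256$.

In each regime, the larger of the bounds in $n$ and in $w$ is at least half their sum, which proves the theorem. ∎
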